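# A Short Proof of the Convex Hull Description for Single Commodity Network Pricing with Connected Toll Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heilporn, Labbé, Marcotte, and Savard described by linear inequalities the convex hull of the single commodity General Complete Toll Network Pricing Problem, when no toll path has a larger fixed cost than the toll free path. We give a short proof of their theorem. Their exponential family of inequalities amounts to one lower bound on each toll, a sum with one term per path, and both validity and completeness follow from this formula. When all toll paths have strictly smaller fixed costs than the toll free path, the formula also determines which inequalities of the description define facets.

**Keywords:** network pricing; convex hull; valid inequalities; facets

## 1. INTRODUCTION

In the Network Pricing Problem (NPP) of Labbé et al. [6], a leader chooses tolls on some arcs of a network so as to maximize revenue, and each commodity responds by taking a cheapest path. The problem is strongly NP-hard (Roch et al. [9]). Labbé and Violin [7] survey the subject, and Pacheco et al. [8] give recent polyhedral results for binary leader decisions.

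Heilporn et al. [4] studied the case in which the toll arcs form a highway; see also [3] and, for two commodities, [5]. They introduced the Strengthened Shortest Path inequalities. Their polyhedral study culminates in the theorem that, for one commodity and independent tolls, these inequalities and the obvious bounds describe the convex hull of feasible solutions [4, Proposition 12]. Toll paths whose fixed cost exceeds that of the toll free path are deleted beforehand.

Their proof is the only one we know. It first establishes validity by distinguishing four cases. Given a fractional point, it then constructs integer points, checks them against the exponential family, adjusts one of them by a slack vector defined through auxiliary index sets, and computes that the tolls average correctly. The slack has denominator $1-\sum_a x_a$, so the construction does not apply on the face $\sum_a x_a=1$.

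We instead eliminate the exponential family at the outset. Both that family and the original toll constraints reduce to the same condition $t\ge f(p;x)$, where $f$ is a sum of positively homogeneous terms, one for each path. Validity and the feasibility of the integer points then need no separate proofs, the averaging computation is just homogeneity, and no face is exceptional. The whole proof consists of Propositions 1 and 2 and uses no outside result.

The decomposition of a fractional point by paths, with the least feasible tolls on each piece, comes from [4], and is the usual one in disjunctive programming (Balas [2]). Selecting terms by their sign appears in the separation procedure of [4]. Related uses of homogeneity and of termwise maximization are found in Tawarmalani et al. [10], Vielma [11], and Anderson et al. [1]. Our contribution is to derive everything from the single function $f$.

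Section 2 states the model, and Section 3 reduces the inequalities to $f$. Section 4.1 proves the theorem. Section 4.2, which the theorem does not need, obtains the facets from the same formula.

## 2. NETWORK PRICING WITH CONNECTED TOLL ARCS

Let $\mathcal A$ be a set of $n$ toll arcs, each representing the stretch of highway from an entry node to an exit node. A single commodity takes either the toll free path, of cost $c_{od}$, or the path through one arc $a\in\mathcal A$, of fixed cost $c_a$ and toll $t_a$. As in [4, Section 5.1], we assume throughout that

$$M_a:=c_{od}-c_a\ge 0\qquad\forall a\in\mathcal A. \tag{1}$$

The variable $x_a$ indicates whether arc $a$ is used, and $p_a$ is the revenue it earns. A **feasible solution** of the single commodity General Complete Toll NPP [4, Section 5.2] is a point $(t;p;x)\in\mathbb R^n_+\times\mathbb R^n_+\times\{0,1\}^n$ such that

$$\sum_{a\in\mathcal A}x_a\le 1, \tag{2}$$

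$$0\le p_a\le M_ax_a\qquad\forall a\in\mathcal A, \tag{3}$$

$$\sum_{b\in\mathcal A}(p_b+c_bx_b)+c_{od}\Big(1-\sum_{b\in\mathcal A}x_b\Big)\le t_a+c_a\qquad\forall a\in\mathcal A, \tag{4}$$

$$p_a\le t_a\qquad\forall a\in\mathcal A. \tag{5}$$

We write $\mathcal P$ for the convex hull of the feasible solutions.

To treat all paths alike, give the toll free path the index $0$, and set

$$\mathcal R=\mathcal A\cup\{0\},\qquad c_0=c_{od},\qquad p_0=0,\qquad x_0=1-\sum_{a\in\mathcal A}x_a .$$

Let $Q$ be the set of points $z=(p;x)\in\mathbb R^n_+\times\mathbb R^n_+$ satisfying (2) and (3). A point is called *integer* if $x\in\{0,1\}^n$.

## 3. VALID INEQUALITIES

For $a\in\mathcal A$ and $S\subseteq\mathcal A$, the Strengthened Shortest Path inequality of [4] is

$$\sum_{b\in\mathcal A}(p_b+c_bx_b)+c_{od}\Big(1-\sum_{b\in\mathcal A}x_b\Big)\le t_a+c_a+\sum_{b\in\mathcal A\setminus(S\cup\{a\})}\big(p_b+(c_b-c_a)x_b\big). \tag{6}$$

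We call it *admissible* if $c_b\le c_a$ for all $b\in\mathcal A\setminus(S\cup\{a\})$.

Write $u^+=\max\{0,u\}$. For $a\in\mathcal A$ and $b\in\mathcal R$, define

$$g_{ab}(z)=p_b+(c_b-c_a)x_b,\qquad f_a(z)=\sum_{b\in\mathcal R}g_{ab}(z)^+,\qquad f=(f_a)_{a\in\mathcal A}.$$

Since $\sum_{b\in\mathcal R}x_b=1$, constraint (4) reads $t_a\ge\sum_{b\in\mathcal R}g_{ab}(z)$, and (6) reads

$$t_a\ge\sum_{b\in T}g_{ab}(z),\qquad\text{where } T=S\cup\{a,0\}. \tag{7}$$

**Proposition 1.** *Assume (1), and let $z\in Q$ and $t\in\mathbb R^n$.*

*(i) The point $(t;z)$ satisfies all admissible inequalities if and only if $t\ge f(z)$.*

*(ii) If $z$ is integer, then $(t;z)$ is a feasible solution if and only if $t\ge f(z)$.*

**Proof.** (i) The sum in (7) is at most $f_a(z)$, with equality for $T=\{b\in\mathcal R:g_{ab}(z)\ge0\}$. This set contains every $b$ with $c_b\ge c_a$, including $a$ and $0$, so it gives an admissible inequality.

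(ii) Both $x_b$ and $p_b$ vanish for all but one $b\in\mathcal R$, so $f_a(z)=\big(\sum_{b\in\mathcal R} g_{ab}(z)\big)^+$. Thus $t\ge f(z)$ says exactly that $t\ge0$ and (4) holds. It also implies (5), because $p_a=g_{aa}(z)\le f_a(z)$. ■

## 4. SINGLE COMMODITY PROBLEMS

### 4.1. Convex Hull of the General Complete Toll NPP

**Proposition 2 (Complete description, [4, Proposition 12]).** *Assume (1). Let $\tilde{\mathcal P}$ be the set of points of $\mathbb R_+^{3n}$ satisfying (2), (3), and all admissible inequalities (6). Then $\tilde{\mathcal P}=\mathcal P$.*

**Proof.** By Proposition 1 and $f\ge0$,

$$\tilde{\mathcal P}=\{(t;z): z\in Q,\ t\ge f(z)\}, \tag{8}$$

and the integer points of this set are the feasible solutions. As $\tilde{\mathcal P}$ is a polyhedron, $\mathcal P\subseteq\tilde{\mathcal P}$.

Conversely, let $(t;z)\in\tilde{\mathcal P}$. For each $b\in\mathcal R$ with $x_b>0$, let $z^b=\big((p_b/x_b)\mathbf e_b;\mathbf e_b\big)$, where $\mathbf e_b$ is the unit vector for $b\in\mathcal A$ and $\mathbf e_0=\mathbf 0$. By (3), $z^b$ is an integer point of $Q$, and $p_b=0$ whenever $x_b=0$. Hence, summing over the paths with $x_b>0$,

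$$z=\sum_b x_bz^b,\qquad f_a(z)=\sum_b x_b\Big(\frac{p_b}{x_b}+c_b-c_a\Big)^+=\sum_b x_bf_a(z^b). \tag{9}$$

Therefore

$$(t;z)=\sum_b x_b\,\big(f(z^b)+t-f(z);\ z^b\big).$$

Since $t-f(z)\ge0$, this is a convex combination of feasible solutions. ■

The proof allows ties among the costs, including $c_a=c_{od}$. Assumption (1) cannot be dropped by setting $M_a=(c_{od}-c_a)^+$. Indeed, for $(c_{od},c_1,c_2)=(0,1,2)$, all feasible solutions satisfy $t_1\ge x_2$, whereas $\tilde{\mathcal P}$ contains the point $t=p=\mathbf 0$, $x=(0,\tfrac12)$.

### 4.2. Facets of the General and Constrained Complete Toll NPP

The Constrained Complete Toll NPP adds conditions that link the tolls. Let $\ell_a$ be the number of highway segments spanned by $a$. Let $C_a\subseteq\mathcal A$ consist of the subpaths of $a$ in the same direction, including $a$ itself. The toll vector must lie in the cone $K\subseteq\mathbb R^n_+$ defined by:

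- the *Monotonicity inequalities* $t_b\le t_d$, for $b\in C_d\setminus\{d\}$;
- the *Triangle inequalities* $t_d\le t_b+t_{b'}$, for arcs $b=(i,j)$, $b'=(j,k)$, and $d=(i,k)$.

Let $\mathcal P^C$ be the convex hull of the feasible solutions with $t\in K$. We treat both variants together: $\mathcal P^*$ denotes $\mathcal P^C$ or $\mathcal P$, and in the latter case we put $K=\mathbb R^n_+$ and $C_a=\{a\}$.

We now require $c_a<c_{od}$ for all $a$. This is necessary for full dimension, since $M_a=0$ forces $p_a=0$. Fix $M>\max_aM_a$. On $Q$ we have $g_{ab}(z)\le M_ax_b$, and $g_{ab}(z)$ can only decrease when $a$ is replaced by an arc of larger fixed cost. Thus, for $a,d\in\mathcal A$ and $z\in Q$,

$$f_a(z)\le f_a(\mathbf 0)=M_a<M,\qquad f_d(z)\le f_a(z)\ \text{ if } c_d\ge c_a. \tag{10}$$

**Proposition 3.** *If $c_a<c_{od}$ for all $a\in\mathcal A$, then $\mathcal P^*$ has dimension $3n$, and each of the $2n+1$ inequalities in (2) and (3) defines a facet of it.*

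**Proof.** The $2n+1$ affine functions $x_0$, $p_a/M_a$, and $x_a-p_a/M_a$ sum to one, determine $z$, and are all nonnegative exactly on $Q$. So $Q$ is a simplex of dimension $2n$ whose facets are given by (2) and (3). Its vertices $\mathbf 0$, $(M_a\mathbf e_a;\mathbf e_a)$, and $(\mathbf 0;\mathbf e_a)$ are integer.

The set $D=\{t\in K:t_b\ge M\ \forall b\}$ has the interior point $(M+\ell_b)_{b\in\mathcal A}$. By Proposition 1(ii) and (10), $D\times Q\subseteq\mathcal P^*\subseteq\mathbb R^n\times Q$, which proves both claims. ■

**Proposition 4.** *Suppose that $c_b<c_{od}$ for all $b\in\mathcal A$. An admissible inequality (6) defines a facet of $\mathcal P^*$ if and only if*

*(i) $c_b<c_a$ for all $b\in\mathcal A\setminus(S\cup\{a\})$, and*

*(ii) $c_b>c_a$ for all $b\in C_a\setminus\{a\}$.*

*For $\mathcal P^*=\mathcal P$, condition (ii) is vacuous.*

**Proof.** Let $h(z)$ be the right-hand side of (7), and let $F$ be the face of $\mathcal P^*$ on which $t_a=h(z)$. By (8), $t\ge f(z)$ on $\mathcal P^*$.

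If (i) fails for $b$, then $c_b=c_a$ and $t_a\ge f_a(z)\ge h(z)+p_b$, so $p_b=0$ on $F$. If (ii) fails for $b$, then $t_a\ge t_b\ge f_b(z)\ge f_a(z)\ge h(z)$, so $t_a=t_b$ on $F$. In either case $F$ lies in two distinct hyperplanes and is not a facet.

Now assume (i) and (ii). We show that the projection of $F$ on the $z$ coordinates has dimension $2n$, and that its section at $z=\mathbf 0$ has dimension $n-1$. Together these give $\dim F\ge3n-1$, as required.

For $0\le s\le M$, let $\tau(s)$ be the toll vector equal to $s$ on $C_a$ and to $M$ elsewhere. It satisfies the Monotonicity inequalities because $C_a$ is closed under taking subpaths. On each triangle it satisfies $t_d\le\max\{t_b,t_{b'}\}$, because $b,b'\in C_a$ implies $d\in C_a$. Hence $\tau(s)\in K$, and the Triangle inequalities are strict if $s>0$.

*The projection.* By (ii) and (10), $\tau(f_a(z))\ge f(z)$. So $(\tau(f_a(z));z)\in\mathcal P^*$ for every integer $z\in Q$. Since $\tau$ is affine, (9) extends this to every $z\in Q$. Such a point lies in $F$ whenever $f_a(z)=h(z)$.

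Choose $x_b>0$ for all $b\in\mathcal R$. For $b\in\mathcal A$, take $p_b$ slightly below $M_bx_b$ if $b\in T$, and slightly above $0$ otherwise. This $z$ is interior to $Q$. We have $g_{ab}(z)>0$ for $b\in T$ because $M_a>0$, and $g_{ab}(z)<0$ for $b\notin T$ by (i). Hence $f_a=h$ on a neighborhood of $z$, and the projection has dimension $2n$.

*The section.* Since $h(\mathbf 0)=M_a$, the section contains every $t\in K$ with $t_a=M_a$ and $t_b\ge M_b$ for $b\ne a$. For small $\varepsilon>0$, the vector with entries $\tau(M_a)_b+\varepsilon(\ell_b-\ell_a)$ is interior to $K$, as the perturbation makes the Monotonicity inequalities strict. It has $t_a=M_a$ and, by (ii) and the choice of $M$, $t_b>M_b$ for $b\neq a$. So the section has dimension $n-1$. ■

These two propositions correspond to Propositions 6, 7, and 11 and Corollaries 4 and 5 of [4], which are obtained there by solving for the coefficients of a generic hyperplane. In [4], the cost comparisons are weak, and the weak form of (ii) results from preprocessing. Our statements agree with theirs when the fixed costs, including $c_{od}$, are distinct, and they show which ties must be excluded otherwise.

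## 5. CONCLUSION

Under assumption (1), the single commodity polyhedron of the General Complete Toll NPP is the set of points above the graph of $f$ over $Q$. The convex hull theorem holds because $f$ splits into one homogeneous term per path. When all toll paths have strictly smaller fixed costs than the toll free path, the same function shows which inequalities of the description define facets, in both the General and the Constrained variant. We have not revisited the complexity results of [4] or its facet results for the Triangle and (Strengthened) Monotonicity inequalities, and we do not claim a complete description of $\mathcal P^C$.
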